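\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}^1}
\newcommand{\ba}{{\bm a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vep}{\varepsilon}
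\newcommand{\ii}{{\rm i}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\wind}{{\rm wind}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Outliers of non-banded Toeplitz matrices]{Outliers of random perturbations of non-banded Toeplitz matrices: lower bounds and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We perturb a Toeplitz matrix $T_N(\ba)$ by $\delta_NE_N$, where $\delta_N\ll N^{-1/2}$ and the entries of $E_N$ are i.i.d., centered, of unit variance and without atoms. For banded matrices and $\log(1/\delta_N)\ll N$, the eigenvalues away from the symbol curve are known to have a limit that does not depend on $\delta_N$. We study how far this extends. For a continuous symbol, a compact set off the curve contains $O_\P(\log(1/\delta_N))$ eigenvalues. When $\log(1/\delta_N)\ll N$ we construct symbols, arbitrarily close to that of the Jordan block, that attain this order along a subsequence. Now let $\delta_N=N^{-\gamma}$. For every $s<\gamma$ the outliers of a $C^s$ symbol can fail to be tight. For a symbol in the Wiener algebra and a region of negative winding number, the banded limit theorem persists if $a_N=o(N^{-\gamma})$. For complex Gaussian noise this condition is also necessary for convergence in probability under the natural coupling. Finally, for piecewise smooth symbols with distinct jumps, we compute the limit of the counting measure of the outliers divided by $\log N$. For one jump it is carried by circular arcs whose angle is determined by $\gamma$.
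\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Outliers of banded matrices}
A small random perturbation sends most eigenvalues of a non-normal Toeplitz matrix $T_N(\ba)$ to the vicinity of the curve $\ba(\bS)$. Those that remain at a distance of order one from the curve are called outliers. For Laurent polynomials $\ba$ they were described by Basak and Zeitouni \cite{BZ} and by Bordenave, Capitaine and Chapon \cite{BCC}. A compact set off the curve contains a tight number of them. Their limit is the zero set of a random analytic function, and it is the same for all noise levels that are neither exponentially small nor macroscopic.

\begin{example}\label{ex:jordan}
The symbol $\ba(\zeta)=\zeta^{-1}$ gives the Jordan block. Add $N^{-\gamma}$ times a matrix of i.i.d.\ standard Gaussians, with $\gamma>1/2$. For every such $\gamma$, the outliers converge in law to the zeros in the unit disk of $\sum_{i,j\ge0}\xi_{ij}z^{i+j}$, where the $\xi_{ij}$ are i.i.d.\ standard Gaussians.
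\end{example}

In \cite{B25} Basak found the limiting spectral distribution for all continuous symbols whose range has zero area. The same article asks for an analog of the limit theorem for outliers when the matrix is not banded. The next two examples show that the answer can be quite different from the banded one.

\begin{example}\label{ex:corner}
Let $\ba(\zeta)=\zeta^{-1}+\sum_{N/2\le n<N}a_n\zeta^n$. Then
\[
\det(z-T_N(\ba))=z^N-\sum_{N/2\le n<N}(N-n)\,a_n\,z^{N-1-n}.
\]
The entries near the lower left corner thus contribute an arbitrary polynomial of low degree, which competes with the random function of Example \ref{ex:jordan}. In Theorem \ref{thm:lower} we use this on a lacunary sequence of scales to build one symbol whose outliers take essentially every possible shape.
\end{example}

\begin{example}\label{ex:cauchy}
Consider the Cauchy matrix
\[
T_N(\ba)=\Big(\frac{1}{\pi(i-j-3/2)}\Big)_{i,j=0}^{N-1},\qquad \ba(e^{\ii\theta})=e^{3\ii(\theta-\pi)/2},\quad 0<\theta<2\pi .
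\]
Its symbol runs one and a half times around the unit circle. Perturb it as in Example \ref{ex:jordan}. We will show that for $3/2<\gamma<5/2$ the outliers accumulate on the circular arc that joins $-\ii$ to $\ii$ through the real point $\tan(\pi(2-\gamma)/2)$, with linear density
\[
\frac{\log N}{\pi^2\,|1+z^2|}.
\]
As $\gamma$ increases, this arc sweeps across the disk from right to left. For all other $\gamma>1/2$, a compact set off the circle contains $o_\P(\log N)$ eigenvalues.
\end{example}

\subsection*{Earlier work}
Davies and Hager \cite{DH} proved a logarithmic upper bound on the number of outliers of a perturbed Jordan block. Sj\"ostrand and Vogel \cite{SVJ} then computed their mean density, which is of order one. The limit theorems in \cite{BZ,BCC} are for banded matrices. For non-banded matrices, the results known to us concern the bulk of the spectrum. They cover symbols with rapidly decaying coefficients \cite{SV}, continuous symbols \cite{B25}, and rough twisted symbols \cite{N26}. We know of no earlier lower bound showing that the number of outliers of a fixed symbol can diverge under sub-exponential noise.

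Jumps have been studied in the absence of noise. Basor and Morrison \cite{BM} applied Fisher--Hartwig asymptotics to the eigenvalues. B\"ottcher, Embree and Trefethen \cite{BET} showed that a jump slows the growth of the resolvent from exponential to algebraic. This slow growth is what allows polynomially small noise to compete with the matrix. Circular arcs spanning a jump are also familiar from the Gohberg--Krupnik theory of Toeplitz operators on $\ell^p$ and weighted spaces (see \cite{BS06}). There the angle is set by the space, while here it is set by the noise.

Several of our tools are borrowed. The expansion of the determinant in orthogonal minors of the noise is from \cite{BPZ,BZ}. Our Schur complement is a Grushin problem of the kind used in \cite{SV,VZ}. Formula \eqref{eq:K-wiener} is a matrix form of the classical asymptotics of Toeplitz determinants with nonzero winding number (see \cite{BW}), and Lemma \ref{lem:wiener} is a one-sided relative of Baxter's theorem \cite{Bax}.

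Section \ref{sec:results} contains the results. Section \ref{sec:reduction} reduces the characteristic polynomial to a determinant of fixed size. Sections \ref{sec:cont} and \ref{sec:jump} treat continuous symbols and symbols with jumps, respectively.

\subsection{Notational conventions}
We write $x_N\ll y_N$ for $x_N=o(y_N)$, $x_N\lesssim y_N$ for $x_N=O(y_N)$, and $x_N\asymp y_N$ if $x_N\lesssim y_N\lesssim x_N$. A random sequence is $O_\P(x_N)$ if its ratio to $x_N$ is tight, and $o_\P(x_N)$ if this ratio tends to zero in probability. Random measures $\mu_N$ converge to $\mu$ \emph{vaguely on $U$, in probability}, if $\int\chi\,d\mu_N\to\int\chi\,d\mu$ in probability for all $\chi\in C_c(U)$.

Rows and columns are indexed from zero. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I;J]$, the matrix of $k\times k$ minors is $\wedge^kA$, and empty determinants equal one. A function $g$ of $\zeta=e^{\ii\theta}\in\bS$ has Fourier coefficients $g_n$, and we set
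\[
g_\pm:=\sum_{\pm n>0}g_n\zeta^n,\quad T(g):=(g_{i-j})_{i,j\ge0},\quad T_N(g):=(g_{i-j})_{i,j=0}^{N-1},\quad D_N(g):=\det T_N(g).
\]
The Wiener algebra $W$ has the norm $\|g\|_W:=\sum|g_n|$. We identify $v\in\ell^2$ with $\sum_{n\ge0}v_n\zeta^n$, and split it by frequency as $v=v_{<N}+v_{\ge N}$. The open disk of radius $r$ about zero is $\D(0,r)$. The Green function $G_\Omega(z,\lambda)$ of a domain $\Omega$ has the singularity $-\log|z-\lambda|$.

\section{Outliers of non-banded Toeplitz matrices}\label{sec:results}

The following assumption is in force throughout.

\begin{assumption}[The noise]\label{ass:noise}
The real or complex random variables $\{\xi_{ij}\}_{i,j\ge0}$ are i.i.d., with $\E\xi_{ij}=0$ and $\E|\xi_{ij}|^2=1$, and their law has no atoms. We set $E_N:=(\xi_{N-1-i,j})_{i,j=0}^{N-1}$, and we assume $0<\delta_N\ll N^{-1/2}$.
\end{assumption}

Thus the matrices $E_N$ share their lower left corner. This coupling matters only in Theorem \ref{thm:threshold}. We write $\Xi_N$ for the counting measure of the eigenvalues of $T_N(\ba)+\delta_NE_N$, with multiplicity and without normalization.

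\subsection{The number of outliers for continuous symbols}
Fix $s\ge0$ and set
\[
L_N:=\log\big(1+N^{-s}/\delta_N\big).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\ba\in C(\bS)$. If $s>0$, assume also that $\ba\in W$ and $|a_n|\lesssim|n|^{-s}$. Then $\Xi_N(\cK)=O_\P(1+L_N)$ for every compact $\cK\subset\C\setminus\ba(\bS)$. More precisely, let $\Omega$ be a component of $\C\setminus\ba(\bS)$ with winding number $\pm d$, where $d\ge1$. Then for all $z_0\in\Omega$ and $\eta>0$,
\begin{equation}\label{eq:upper}
\int_\Omega\big(G_\Omega(z_0,\lambda)-\eta\big)_+\,d\Xi_N(\lambda)\le d\,L_N+O_\P(1).
\end{equation}
\end{theorem}

If $L_N\to\infty$, it follows that any deterministic limit point of $\Xi_N/L_N$ on $\Omega$ has Green potential at most $d$. The next result shows that near the Jordan block there is essentially no other constraint. For $\vep\in(0,1)$, let $\cM_\vep$ be the set of finite positive measures $\nu$ on $\D(0,1-\vep)$ such that
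\[
U^\nu(z):=\int G_{\D(0,1+\vep)}(z,\lambda)\,d\nu(\lambda)\le1\qquad\text{for all }z\in\D(0,1+\vep).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $1\ll L_N\ll N$, and fix $\vep\in(0,1)$. There is a symbol
\begin{equation}\label{eq:hess}
\ba(\zeta)=\zeta^{-1}+\sum_{n\ge1}a_n\zeta^n,\qquad \sum_{n\ge1}n^s|a_n|\le\vep/2,
\end{equation}
depending only on $s$, $\vep$ and $\{\delta_N\}$, with the following property. For every $\nu\in\cM_\vep$ there is a deterministic subsequence along which $\Xi_N/L_N\to\nu$ vaguely on $\D(0,1-\vep)$, in probability.
\end{theorem}

For $0<r<1-\vep$, the uniform measure of mass $1/\log((1+\vep)/r)$ on $\{|z|=r\}$ belongs to $\cM_\vep$. Also $G_\Omega(0,\lambda)\ge\log((1-\vep)/|\lambda|)$ for the component $\Omega\ni0$. Taking $r$ small, we see that for $d=1$ the coefficient of $L_N$ in \eqref{eq:upper} cannot be lowered.

Theorem \ref{thm:lower} also limits the rate in the theorem of \cite{B25} on continuous symbols, which implies that there are $o_\P(N)$ outliers. Take any sequence $\log N\ll m_N\ll N$ and put $\delta_N=e^{-m_N}$. Then for every $k$ there is a $C^k$ symbol with order $m_N$ outliers along a subsequence.

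\subsection{The threshold for the banded limit}
Transposition replaces $\ba(\zeta)$ by $\ba(1/\zeta)$ and reverses winding numbers, so we may restrict attention to negative ones.

\begin{dfn}\label{dfn:F}
Let $\ba\in C(\bS)$, and let $\Omega$ be a component of $\C\setminus\ba(\bS)$ with winding number $-d<0$. For $z\in\Omega$, let $X(z)$ be the $\infty\times d$ matrix whose columns span $\ker(T(\ba)-z)$ and whose top $d\times d$ block is the identity. Set
\[
F(z):=X(z)^t\,(\xi_{ij})_{i,j\ge0}\,X(z),
\]
and let $\Xi^\Omega$ be the counting measure of the zeros of $\det F$ in $\Omega$.
\end{dfn}

In Section \ref{sec:cont} we check that $F$ is well defined and analytic, and that $\det F\not\equiv0$ almost surely.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\ba\in W$, let $\Omega$ be as in Definition \ref{dfn:F}, and let $\delta_N=N^{-\gamma}$ with $\gamma>1/2$.
\begin{enumerate}
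\item[(i)] If $a_n=o(n^{-\gamma})$ as $n\to+\infty$, then $\Xi_N\to\Xi^\Omega$ vaguely on $\Omega$, in probability.
\item[(ii)] Let the $\xi_{ij}$ be standard complex Gaussians. If $\Xi_N\to\Xi^\Omega$ vaguely on $\Omega$, in probability, then $a_n=o(n^{-\gamma})$ as $n\to+\infty$.
\end{enumerate}
\end{theorem}

The condition says that the lower left entry of $T_N(\ba)$ is negligible compared with an entry of the noise. No rate of decay is needed above the diagonal.

Together, the three theorems show that the critical H\"older exponent equals the noise exponent. Recall that $C^s\subset W$ for $s>1/2$. For $s>\gamma$ the banded limit theorem holds for all $C^s$ symbols. For $s=\gamma$ the outliers are still tight. For $s<\gamma$ tightness fails for the $C^s$ symbol \eqref{eq:hess}, with $L_N\sim(\gamma-s)\log N$.

\subsection{Symbols with jumps}
The symbol in Theorem \ref{thm:lower} is lacunary, and the conclusion holds along subsequences. A jump can produce order $\log N$ outliers for all large $N$, with an explicit limit.

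\begin{assumption}[Distinct jumps]\label{ass:jump}
There are $m\ge1$ points $t_j=e^{\ii\theta_j}$ such that $\theta\mapsto\ba(e^{\ii\theta})$ is $C^\infty$, up to the endpoints, on each interval between consecutive ones. The limits $a_j^\pm:=\ba(e^{\ii(\theta_j\pm0)})$ satisfy $a_j^-\ne a_j^+$, and the $m$ ordered pairs $(a_j^-,a_j^+)$ are distinct.
\end{assumption}

Let $\Gamma$ be the closure of the image of $\bS\setminus\{t_1,\ldots,t_m\}$. Let $\ba^\#$ be the closed curve obtained by joining each $a_j^-$ to $a_j^+$ by a segment. For $z$ off this curve set
\[
w(z):=\wind(\ba^\#,z),\qquad \beta_j(z):=\frac1{2\pi\ii}\log\frac{a_j^--z}{a_j^+-z},\qquad |\Re\beta_j(z)|<\frac12 .
\]
If $w(z)\ne0$, arrange the numbers
\begin{equation}\label{eq:kappa}
2\ell+1+2\,{\rm sgn}(w(z))\Re\beta_j(z),\qquad \ell=0,1,2,\ldots,\quad 1\le j\le m,
\end{equation}
in increasing order as $0<\kappa_1(z)\le\kappa_2(z)\le\cdots$. Define
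\[
\Psi_\gamma(z):=-\sum_{j=1}^m\Re\big(\beta_j(z)^2\big)-\sum_{i=1}^{|w(z)|}\min\{\kappa_i(z),\gamma\}.
\]

\begin{theorem}[Logarithmic law of the outliers]\label{thm:jump}
Let Assumption \ref{ass:jump} hold, and let $\delta_N=N^{-\gamma}$ with $\gamma>1/2$. Then
\[
\frac{\Xi_N}{\log N}\to\frac1{2\pi}\Delta\Psi_\gamma\qquad\text{vaguely on }\C\setminus\Gamma,\text{ in probability},
\]
where the Laplacian is taken in the sense of distributions.
\end{theorem}

\begin{corollary}[Circular arcs]\label{cor:arc}
In Theorem \ref{thm:jump} let $m=1$, and write $a^\pm=a_1^\pm$. For $z\notin\Gamma$ set
\[
\alpha(z):=\frac1{2\pi\ii}\int_{\theta_1}^{\theta_1+2\pi}\frac{\partial_\theta\ba(e^{\ii\theta})}{\ba(e^{\ii\theta})-z}\,d\theta .
\]
Then the limit measure is
\[
\frac{|a^+-a^-|}{2\pi^2\,|z-a^+|\,|z-a^-|}\,|dz|\quad\text{on}\quad\Sigma_\gamma:=\big\{z\notin\Gamma:\ 2|\Re\alpha(z)|-\gamma\in\{1,3,5,\ldots\}\big\}.
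\]
The set $\Sigma_\gamma$ is contained in the circular (possibly straight) arcs on which $\arg\frac{a^--z}{a^+-z}\equiv\pm\pi(\gamma+1)$ modulo $2\pi$.
\end{corollary}

In Example \ref{ex:cauchy} we have $a^\pm=\pm\ii$. Moreover $\alpha(z)=\frac32-\frac1\pi\arctan z$ for $|z|<1$, and $\alpha(z)=\frac1\pi\arctan(1/z)$ for $|z|>1$. Since $\Re\arctan$ maps the unit disk onto $(-\pi/4,\pi/4)$, the claims made there follow. Every $\gamma>1/2$ admits such an example. Indeed, if $\ba(e^{\ii\theta})=e^{\ii\mu(\theta-\pi)}$ with $\mu\in\C\setminus\Z$ and $\Re\mu=(\gamma+1)/2$, then $\alpha(0)=\mu$, and so $0\in\Sigma_\gamma$.

\subsection*{Open problems}
We do not know whether Theorem \ref{thm:threshold}(ii) holds for non-Gaussian noise, or with convergence in law as the hypothesis. We have not determined which measures occur as limit points of $\Xi_N/L_N$ when $d\ge2$. It would also be interesting to find the limit process of the outliers between the arcs of Corollary \ref{cor:arc}.

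\section{Reduction to a determinant of fixed size}\label{sec:reduction}

We use the following theorem of Gohberg and Feldman.

\begin{proposition}[{see \cite[Chapters 1 and 2]{BS99}}]\label{prop:GF}
Let $b$ be continuous on $\bS$ except for finitely many jumps. Suppose that the closed curve $b^\#$, obtained by filling in the jumps with segments, avoids the origin and has winding number zero about it. Then $T(b)$ is invertible and $\limsup_n\|T_n(b)^{-1}\|<\infty$.
\end{proposition}

Since $\|T_n(g)\|\le\|g\|_\infty$, this conclusion holds uniformly on a sup-norm neighborhood of $b$. Hence it holds uniformly on compact families of such symbols.

In this section $d\ge0$ is an integer and $f$ is a bounded function such that
\begin{equation}\label{eq:standing}
T(\zeta^df)\text{ is invertible},\qquad\|f\|_\infty\le M,\qquad\|T_n(\zeta^df)^{-1}\|\le M\ \text{ for }n\ge M.
\end{equation}
Constants depend only on $d$ and $M$, and $N$ is large in terms of $d$, $M$ and $\{\delta_N\}$. In the applications $f=\ba-z$ and the winding number is $-d$.

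Reversing the order of the rows turns $E_N$ into $\cE_N:=(\xi_{ij})_{i,j=0}^{N-1}$. It turns $T_N(f)$ into the symmetric matrix
\[
H_N:=(f_{N-1-i-j})_{i,j=0}^{N-1}=\begin{pmatrix}P&Q^t\\Q&B\end{pmatrix},
\]
where $P$ is $d\times d$. The block $B$ is $T_{N-d}(\zeta^df)$ with its rows reversed, so $\|B^{-1}\|\le M$. Define
\[
K_N:=P-Q^tB^{-1}Q,\qquad X_N:=\begin{pmatrix}\Id_d\\-B^{-1}Q\end{pmatrix},\qquad F_N:=X_N^t\cE_NX_N,
\]
and
\[
h_N:=\frac{\det(H_N+\delta_N\cE_N)}{\det B}=\pm\frac{\det(T_N(f)+\delta_NE_N)}{D_{N-d}(\zeta^df)} .
\]
For a $d\times d$ matrix $A$ we have
\begin{equation}\label{eq:cIJ}
\det(K_N+\delta_NA)=\sum_{|I|=|J|}c_N^{IJ}\det A[I;J],\qquad c_N^{IJ}:=\pm\delta_N^{|I|}\det K_N[I^c;J^c],
\end{equation}
where $I,J\subset\{0,\ldots,d-1\}$. Let $\sigma_N$ be the Euclidean norm of the vector $c_N=(c_N^{IJ})$. Then
\begin{equation}\label{eq:sigma}
\sigma_N^2=\sum_{k=0}^d\delta_N^{2(d-k)}\|\wedge^kK_N\|_{\rm HS}^2=\det(K_N^*K_N+\delta_N^2\Id_d).
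\end{equation}

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:standing}. Then:
\begin{enumerate}
\item[(i)] $\E|h_N|^2\le C\sigma_N^2$ and $\E|h_N-\det(K_N+\delta_NF_N)|^2\le CN\delta_N^2\,\sigma_N^2$.
\item[(ii)] $\log|h_N|=\log\sigma_N+O_\P(1)$.
\item[(iii)] If the $\xi_{ij}$ are standard complex Gaussians, then $\E\big|\log|h_N|-\log\sigma_N\big|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Set
\[
S:=\begin{pmatrix}\Id_d&0\\-B^{-1}Q&\Id\end{pmatrix},\qquad S':=(\Id_d\oplus B^{-1})S^t,\qquad Z:=S'\cE_NS.
\]
Then $\|S\|,\|S'\|\le C$ and $S'H_NS=K_N\oplus\Id$. The top left $d\times d$ block of $Z$ is $F_N$. Expanding in the minors of $Z$ gives
\begin{equation}\label{eq:expand}
h_N=\det(K_N\oplus\Id+\delta_NZ)=\sum_{I,J}c_N^{IJ}\sum_{U\subset\{d,\ldots,N-1\}}\delta_N^{|U|}\det Z[I\cup U;J\cup U].
\end{equation}
The terms with $U=\emptyset$ add up to $\det(K_N+\delta_NF_N)$.

The $n\times n$ minors of $\cE_N$ are orthogonal in $L^2(\P)$, and each has squared norm $n!$. Also $\wedge^nZ=(\wedge^nS')(\wedge^n\cE_N)(\wedge^nS)$. Hence a linear combination of $n\times n$ minors of $Z$ with coefficient vector $y$ has second moment at most $n!\,C^n\|y\|^2$. For fixed $I$ and $J$, the part of the inner sum in \eqref{eq:expand} with $|U|=k$ therefore has second moment at most
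\[
(d+k)!\,C^{d+k}\delta_N^{2k}\frac{N^k}{k!}\le C'(C'N\delta_N^2)^k.
\]
Since $N\delta_N^2\to0$, both claims follow from the triangle inequality in $L^2(\P)$.

(ii) By part (i), it suffices to show that $\sigma_N/|\det(K_N+\delta_NF_N)|$ is tight. Write $F_N=\cE_d+Y$. Then $Y$ is independent of $\cE_d$, and $\E\|Y\|^2\le C$. Put $K'=K_N+\delta_NY$. Given $Y$, the determinant $\det(K'+\delta_N\cE_d)$ is a linear combination of the minors of $\cE_d$, whose coefficient vector has norm $\sigma':=\det(K'^*K'+\delta_N^2\Id_d)^{1/2}$. The identity
\[
\begin{pmatrix}K_N\\\delta_N\Id_d\end{pmatrix}=\begin{pmatrix}\Id_d&-Y\\0&\Id_d\end{pmatrix}\begin{pmatrix}K'\\\delta_N\Id_d\end{pmatrix}
\]
shows that $\sigma_N\le(1+\|Y\|)^d\sigma'$.

The minors are linearly independent polynomials, and a nonzero polynomial in independent atomless variables is almost surely nonzero. By compactness of the unit sphere,
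\[
\lim_{t\downarrow0}\ \sup_{\|y\|=1}\P\Big(\Big|\sum_{I,J}y^{IJ}\det\cE_d[I;J]\Big|\le t\Big)=0.
\]
This proves the required tightness.

(iii) The function $\log|h_N|$ is subharmonic in each $\xi_{ij}$, and the law of $\xi_{ij}$ is rotation invariant. So $\E\log|h_N|$ does not increase when we set the entries outside $\cE_d$ to zero. This replaces $h_N$ by $\det(K_N+\delta_N\cE_d)$, a polynomial that is affine in each of its $d^2$ variables and has the coefficients $\pm c_N^{IJ}$. Apply the inequality $\E\log|x+y\xi|\ge\log\max\{|x|,|y|\}-C$ to one variable at a time. This gives $\E\log|h_N|\ge\log\sigma_N-C$. Together with the first bound in (i), it proves the claim.
\end{proof}

We next express $K_N$ through the kernel of $T(f)$. For $v\in\ell^2$ write $\underline v:=(v_0,\ldots,v_{d-1})^t$. Since $T(f)\zeta^d=T(\zeta^df)$ is invertible, the map $v\mapsto\underline v$ is an isomorphism from $\ker T(f)$ onto $\C^d$. Identifying $\C^d$ with the polynomials of degree less than $d$, its inverse is
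\begin{equation}\label{eq:X}
Xp=p-\zeta^d\,T(\zeta^df)^{-1}T(f)p.
\end{equation}

\begin{lemma}\label{lem:kernel}
Assume \eqref{eq:standing}. For all $u,v\in\ker T(f)$,
\[
\|X_N\underline v-v\|\le C\|v_{\ge N}\|,\qquad\big|\underline u^tK_N\underline v+(fuv)_{N-1}\big|\le C\|u_{\ge N}\|\,\|v_{\ge N}\|.
\]
\end{lemma}

\begin{proof}
For $y\in\C^N$ let $r_y$ consist of the last $N-d$ entries of $H_Ny$. Block multiplication gives
\begin{equation}\label{eq:schur}
y-X_N\underline y=\begin{pmatrix}0\\B^{-1}r_y\end{pmatrix},\qquad x^tH_Ny=\underline x^tK_N\underline y+r_x^tB^{-1}r_y.
\end{equation}
Take $x=u_{<N}$ and $y=v_{<N}$. Since $T(f)y=-T(f)v_{\ge N}$, we have $\|r_y\|\le M\|v_{\ge N}\|$, and similarly for $r_x$. This proves the first bound.

Next, $x^tH_Ny=(fxy)_{N-1}$. The functions $fu$ and $fv$ have only negative frequencies, so $(fuy)_{N-1}=(fxv)_{N-1}=0$. Expanding $f(u-x)(v-y)$ we find
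\[
x^tH_Ny+(fuv)_{N-1}=(fu_{\ge N}v_{\ge N})_{N-1}.
\]
The right side is at most $M\|u_{\ge N}\|\|v_{\ge N}\|$ in modulus. The second bound now follows from \eqref{eq:schur}.
\end{proof}

Two standard facts take us from fixed $z$ to zero sets. First, let $g$ be a random analytic function near a compact neighborhood $\cK'$ of a compact set $\cK$. The mean value inequality gives
\begin{equation}\label{eq:mean-value}
\E\sup_{\cK}|g|^2\le C(\cK,\cK')\sup_{z\in\cK'}\E|g(z)|^2.
\end{equation}
The second fact is the following.

\begin{lemma}\label{lem:subh}
Let $u_N$ be random subharmonic functions on an open set $U$, and let $u$ be a deterministic measurable function that is finite a.e. Suppose that for all compact $\cK\subset U$ and all $\eta>0$,
\[
\sup_\cK(u_N)_+=O_\P(1),\qquad\int_\cK\P(|u_N(z)-u(z)|>\eta)\,d^2z\to0.
\]
Then $u\in L^1_{\rm loc}(U)$, and $\Delta u_N\to\Delta u$ vaguely on $U$, in probability.
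\end{lemma}

\begin{proof}
Fix a disk $D\Subset U$ and a number $A$, and consider the subharmonic functions on $D$ that are at most $A$. Any sequence of them has a subsequence that either converges in $L^1_{\rm loc}(D)$ or tends to $-\infty$ locally uniformly \cite[Theorem 4.1.9]{H}. So within this class, convergence to $u$ in measure implies convergence in $L^1_{\rm loc}(D)$. By Fubini's theorem, $u_N\to u$ in measure on $D$, in probability. Taking $A$ large, we get convergence in $L^1_{\rm loc}(D)$, in probability. The claim follows because the $\Delta u_N$ are positive measures.
\end{proof}

\section{Proofs for continuous symbols}\label{sec:cont}

Let $\ba\in C(\bS)$, and let $\Omega$ be a component of $\C\setminus\ba(\bS)$ with winding number $-d\le0$. By Proposition \ref{prop:GF}, the function $f=\ba-z$ satisfies \eqref{eq:standing} locally uniformly in $z\in\Omega$. Near any given compact subset of $\Omega$, and for large $N$, the objects $K_N,X_N,F_N,h_N$ are therefore analytic in $z$. The zeros of $h_N$ there are the eigenvalues of $T_N(\ba)+\delta_NE_N$.

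Suppose $d\ge1$. By \eqref{eq:X}, the matrix $X(z)$ of Definition \ref{dfn:F} exists and is analytic with values in $(\ell^2)^d$. In particular, the tails of its columns tend to zero locally uniformly. By \eqref{eq:mean-value}, the series defining $F$ converges locally uniformly in probability, and so $F$ is analytic. For fixed $z$, the matrix $F(z)-\cE_d$ is independent of $\cE_d$. Hence every nonzero polynomial in the entries of $F(z)$, in particular $\det F(z)$, is almost surely nonzero. Finally, Lemma \ref{lem:kernel} gives $X_N\to X$ locally uniformly. Using \eqref{eq:mean-value} again,
\begin{equation}\label{eq:FN}
F_N\to F\quad\text{locally uniformly on $\Omega$, in probability}.
\end{equation}

\subsection{Decay of the Schur complement}

\begin{lemma}\label{lem:wiener}
Let $\ba\in W$, $d\ge1$ and $s>0$. If $a_n=O(n^{-s})$ as $n\to+\infty$, then $\|K_N(z)\|=O(N^{-s})$ locally uniformly on $\Omega$. The same holds with $o$ in place of $O$. Conversely, if $\|K_N(z)\|=o(N^{-s})$ for one $z\in\Omega$, then $a_n=o(n^{-s})$ as $n\to+\infty$.
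\end{lemma}

\begin{proof}
For $g\in W$ and $x>0$ let $\tau_g(x):=\sup_{n\ge x}|g_n|$. Let $\cA$ be the space of $g\in W$ with $\tau_g(x)=O(x^{-s})$, or its closed subspace where $\tau_g(x)=o(x^{-s})$. We use the norm $\|g\|_W+\sup_xx^s\tau_g(x)$. If $k$ integers add up to at least $x$, then one of them is at least $x/k$. Hence
\[
\tau_{g^{(1)}\cdots g^{(k)}}(x)\le\sum_{i=1}^k\tau_{g^{(i)}}(x/k)\prod_{j\ne i}\|g^{(j)}\|_W .
\]
So $\cA$ is a Banach algebra, up to an equivalent norm. It is also closed under inverses taken in $W$. Indeed, given such a $g\in\cA$, choose a Laurent polynomial $p$ with $\|1-pg\|_W\le1/2$. The last display gives $\|(1-pg)^k\|_\cA\lesssim k^{1+s}2^{-k}$, so $1/g=p\sum_{k\ge0}(1-pg)^k\in\cA$.

The function $b:=\zeta^d(\ba-z)$ has winding number zero. By the Wiener--L\'evy theorem, $b=e^V$ with $V\in W$. Set
\[
g:=e^{V_-}/b=e^{-V_0-V_+},\qquad\omega:=e^{V_-}g=e^{2V_-}/b .
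\]
The functions $e^{\pm V_-}$ have no positive frequencies and depend continuously on $z$ in $W$, hence also in $\cA$. Therefore $\ba\in\cA$ if and only if $\omega\in\cA$, and in that case $z\mapsto\omega$ is continuous into $\cA$.

The vectors $\zeta^ig$, $0\le i<d$, lie in $\ker T(\ba-z)$, because $(\ba-z)\zeta^ig=\zeta^{i-d}e^{V_-}$. Their first $d$ entries form the invertible triangular matrix $T_d(g)$. Further, $\tau_g\le\|e^{-V_-}\|_W\,\tau_\omega$, so
\[
\|g_{\ge n}\|^2\le\tau_g(n)\sum_{k\ge n}|g_k|=o(1)\,\tau_\omega(n).
\]
Lemma \ref{lem:kernel} now gives, locally uniformly in $z$,
\begin{equation}\label{eq:K-wiener}
\big(T_d(g)^tK_NT_d(g)\big)_{ij}=-\omega_{N+d-1-i-j}+o(1)\,\tau_\omega(N-d).
\end{equation}
This proves the two direct statements.

For the converse, take $i=j=0$ in \eqref{eq:K-wiener} and pass to the supremum over all larger indices. We get $\tau_\omega(n)\le o(n^{-s})+o(1)\tau_\omega(n-2d)$. Thus $y_n:=n^s\tau_\omega(n)$ satisfies $y_n\le o(1)+\frac12y_{n-2d}$ for large $n$, and so $y_n\to0$. Hence $\omega$ lies in the smaller of the two algebras, and so does $\ba$.
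\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Transposition does not change the law of the noise, so we may assume that $\Omega$ has winding number $-d\le0$. If $d=0$, then Lemma \ref{lem:noise}(i) and \eqref{eq:mean-value} show that $h_N\to1$ locally uniformly, in probability. So with probability tending to one, a given compact subset of $\Omega$ contains no eigenvalue.

Let $d\ge1$. We have $\|K_N\|\lesssim N^{-s}$ locally uniformly. This follows from \eqref{eq:standing} if $s=0$ and from Lemma \ref{lem:wiener} if $s>0$. By \eqref{eq:sigma}, $\delta_N^d\le\sigma_N\lesssim\delta_N^de^{dL_N}$. Lemma \ref{lem:noise} and \eqref{eq:mean-value} then give, for compact $\cK\subset\Omega$,
\[
\log\sup_\cK|h_N|-\log|h_N(z_0)|\le dL_N+O_\P(1).
\]
The domain $\Omega$ is bounded, and it is simply connected because $\ba(\bS)$ is connected. Let $\phi:\D(0,1)\to\Omega$ be a conformal map with $\phi(0)=z_0$, so that $G_\Omega(z_0,\cdot)=-\log|\phi^{-1}|$. Jensen's formula for $h_N\circ\phi$ on $\D(0,e^{-\eta})$ yields \eqref{eq:upper}. The first assertion follows, since a compact set off the curve meets only finitely many components.
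\end{proof}

\subsection{Construction of the extremal symbol}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $D:=\D(0,1-\vep)$. For a symbol as in \eqref{eq:hess} and $z\in\overline D$, the function $b:=\zeta(\ba-z)$ is a power series in $\zeta$ with $b(0)=1$ and $\|b-1\|_W\le1-\vep/2$. So $d=1$, and $v:=1/b$ spans $\ker T(\ba-z)$. Since $\ba-z$ has no frequency below $-1$, we have $H_Nv_{<N}=(-v_N,0,\ldots,0)^t$. By \eqref{eq:schur},
\begin{equation}\label{eq:K-hess}
K_N(z)=-(1/b)_N .
\end{equation}
This depends only on the coefficients $a_n$ with $n<N$.

\vskip5pt
\noindent{\bf Step I (Prescribing $K_N$):}
Let $\ba^\circ$ be a Laurent polynomial of the form \eqref{eq:hess}, and put $b^\circ:=\zeta(\ba^\circ-z)$. Let $p$ be a polynomial of degree at most $m<N/2$, and let $\tilde p$ be its primitive vanishing at zero. Define
\[
r:=-\zeta^3\,(\ba^\circ)'\,\tilde p(\ba^\circ),\qquad q:=\zeta^{N-1}\sum_{n\le0}r_n\zeta^n,
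\]
where the prime denotes $d/d\zeta$. The Laurent polynomial $r$ has no frequency below $-m$. So the frequencies of $q$ lie in $[N-1-m,N-1]$, and
\begin{equation}\label{eq:q-size}
\sum_nn^s|q_n|\le N^s(m+1)\|r\|_\infty\le C(\ba^\circ)\,N^s(m+1)\sup_{|z|\le1+\vep/2}|p(z)|.
\end{equation}
Expand $1/(b^\circ+\zeta q)$ as a power series in $\zeta$. The terms of order two or more in $q$ begin at degree $2(N-m)>N$. Since $1/b^\circ$ is analytic on the closed unit disk, we obtain
\begin{align*}
\Big(\frac1{b^\circ}\Big)_N-\Big(\frac1{b^\circ+\zeta q}\Big)_N&=\Big(\frac{\zeta q}{(b^\circ)^2}\Big)_N=\Big(\frac r{(b^\circ)^2}\Big)_0\\
&=-\frac1{2\pi\ii}\oint_{\bS}\frac{\tilde p(\ba^\circ)\,(\ba^\circ)'}{(\ba^\circ-z)^2}\,d\zeta=p(z).
\end{align*}
The last equality is Cauchy's formula, with $\wind(\ba^\circ,z)=-1$. Moreover, $b^\circ$ has no zeros in a slightly larger disk, uniformly in $z\in\overline D$. So if $\ba^\circ+q$ satisfies \eqref{eq:hess}, then by \eqref{eq:K-hess} this symbol has
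\begin{equation}\label{eq:K-prescribed}
K_N(z)=p(z)+O(e^{-cN})\qquad\text{uniformly on }\overline D,
\end{equation}
with constants depending only on $\ba^\circ$ and $\vep$.

\vskip5pt
\noindent{\bf Step II (Approximating one measure):}
Fix $\nu\in\cM_\vep$, and fix $\ba^\circ$ with $\sum_{n\ge1}n^s|a^\circ_n|<\vep/2$. Since $L_N\to\infty$, we can choose finite subsets of $D$ whose counting measures, divided by $L_N$, converge weakly to $\nu$. Let $\cB_N$ be the Blaschke product of $\D(0,1+\vep)$ with these zeros. Then $|\cB_N|\le1$ on $\D(0,1+\vep)$, and
\[
L_N^{-1}\log|\cB_N|\to-U^\nu\qquad\text{in }L^1(D).
\]
By Cauchy's estimates there is $C_\vep$ such that, for large $N$, the Taylor polynomial of $\cB_N$ of degree $m=\lceil C_\vep L_N\rceil$ is within $e^{-2L_N}$ of $\cB_N$ on $\{|z|\le1+\vep/2\}$. Note that $m\ll N$.

Apply Step I with $p$ equal to $N^{-s}e^{-\sqrt{L_N}}$ times this Taylor polynomial. The right side of \eqref{eq:q-size} is $O(L_Ne^{-\sqrt{L_N}})=o(1)$, so $\ba^\circ+q$ satisfies \eqref{eq:hess} for large $N$. By \eqref{eq:K-prescribed} and $L_N\ll N$,
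\[
N^sK_N=e^{-\sqrt{L_N}}\cB_N+o(e^{-L_N}),\qquad\text{while}\qquad N^s\delta_N\sim e^{-L_N}.
\]
Thus $N^s\sigma_N\asymp\max\{e^{-\sqrt{L_N}}|\cB_N|,e^{-L_N}\}$ uniformly on $D$. Since $U^\nu\le1$,
\begin{equation}\label{eq:sigma-limit}
L_N^{-1}\log(N^s\sigma_N)\to\max\{-U^\nu,-1\}=-U^\nu\qquad\text{in }L^1(D).
\end{equation}

\vskip5pt
\noindent{\bf Step III (Approximating all measures):}
Since $L^1(D)$ is separable, there are $\nu_1,\nu_2,\ldots\in\cM_\vep$ such that every $U^\nu$, $\nu\in\cM_\vep$, is the $L^1(D)$ limit of a subsequence of $\{U^{\nu_k}\}$. Start from $\ba^{(0)}=\zeta^{-1}$ and $N_0=1$. At stage $k$, apply Step II to $\ba^\circ=\ba^{(k-1)}$ and $\nu=\nu_k$. Choose $N=N_k$ so large that
\begin{itemize}
\item all frequencies of $q$ are at least $N_{k-1}$, and $N_k>N_{k-1}$;
\item $\sum n^s|q_n|\le2^{-k-1}\vep$;
\item the $L^1(D)$ error in \eqref{eq:sigma-limit} is at most $1/k$.
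\end{itemize}
Set $\ba^{(k)}:=\ba^{(k-1)}+q$. The limit $\ba$ satisfies \eqref{eq:hess}, and $T_{N_k}(\ba)=T_{N_k}(\ba^{(k)})$ for all $k$.

Given $\nu\in\cM_\vep$, the convergence \eqref{eq:sigma-limit} therefore holds for $\ba$ along a subsequence of $\{N_k\}$. Set $u_N:=L_N^{-1}\log(N^s|h_N|)$. As in the proof of Theorem \ref{thm:upper}, $N^s\sigma_N$ is locally uniformly bounded. By Lemma \ref{lem:noise}(i)--(ii) and \eqref{eq:mean-value}, the hypotheses of Lemma \ref{lem:subh} hold along the subsequence, with $u=-U^\nu$. Since $\Delta u_N=2\pi\,\Xi_N/L_N$ and $\Delta u=2\pi\nu$ on $D$, the proof is complete.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) By Lemma \ref{lem:wiener}, $K_N/\delta_N\to0$ locally uniformly, and so $\sigma_N\asymp\delta_N^d$. By Lemma \ref{lem:noise}(i), \eqref{eq:mean-value} and \eqref{eq:FN}, we get $\delta_N^{-d}h_N\to\det F$ locally uniformly, in probability. Since $\det F\not\equiv0$ almost surely, Hurwitz's theorem gives the claim.

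(ii) Fix a disk $D\Subset\Omega$. By Lemma \ref{lem:wiener}, it suffices to show that every subsequence has a further subsequence along which $K_N/\delta_N\to0$ pointwise on $D$.

\vskip5pt
\noindent{\bf Step I (Compactness):}
The function $\log\sigma_N=\log\|c_N\|$ is subharmonic, because $c_N$ is analytic. Take $\chi\in C_c^\infty(\Omega)$ with $\chi\ge{\bf 1}_D$. By the hypothesis and Lemma \ref{lem:noise}(iii),
\[
\int\chi\,\Delta\log\sigma_N=2\pi\int\chi\,d\Xi_N-\int\Delta\chi\,\big(\log|h_N|-\log\sigma_N\big)\,d^2z=O_\P(1).
\]
The left side is deterministic, so it is bounded. The Riesz decomposition on $D$ therefore reads $\log\sigma_N=\Re\psi_N-p_N$, where $\psi_N$ is analytic and the Green potentials $p_N\ge0$ are bounded in $L^1(D)$.

The analytic vector $e^{-\psi_N}c_N$ has norm $e^{-p_N}\le1$. By Montel's theorem we may pass to a subsequence along which it converges locally uniformly to some $c=(c^{IJ})$. The $L^1$ bound on $p_N$ shows that $c\not\equiv0$. Set
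\[
\Phi(z,A):=\sum_{I,J}c^{IJ}(z)\det A[I;J].
\]
By \eqref{eq:cIJ}, Lemma \ref{lem:noise}(i), \eqref{eq:mean-value} and \eqref{eq:FN}, we have $e^{-\psi_N}h_N\to\Phi(\cdot,F(\cdot))$ locally uniformly on $D$, in probability. The limit is almost surely not identically zero. By Hurwitz's theorem and the hypothesis, almost surely
\begin{equation}\label{eq:same-zeros}
\Phi(\cdot,F(\cdot))\text{ and }\det F\text{ have the same zeros in $D$, with multiplicity}.
\end{equation}

\vskip5pt
\noindent{\bf Step II (Identifying the limit):}
Fix $z_0\ne z_1$ in $D$ and a singular $d\times d$ matrix $A_0$. The columns of $X(z_0)$ and $X(z_1)$ are bases of different eigenspaces of $T(\ba)$, so together they are linearly independent. Hence the $\infty\times2d$ matrix $(X(z_0),X(z_1))$ has a left inverse $R$ with finitely many nonzero entries. The function
\[
F_*:=X^tR^t(A_0\oplus\Id_d)RX
\]
satisfies $F_*(z_0)=A_0$ and $F_*(z_1)=\Id_d$. It lies in the Cameron--Martin space of the Gaussian function $F$, and so in the support of the law of $F$.

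Thus $F_*$ is a locally uniform limit of functions $F^{(k)}$ that satisfy \eqref{eq:same-zeros}. Since $\det F_*\not\equiv0$ vanishes at $z_0$, the functions $\det F^{(k)}$ have zeros converging to $z_0$. Passing to the limit gives $\Phi(z_0,A_0)=0$.

So for each $z\in D$ the polynomial $\Phi(z,\cdot)$, of degree at most $d$, vanishes on all singular matrices. As the determinant is irreducible, $\Phi(z,A)=c_*(z)\det A$. In other words, $c^{IJ}\equiv0$ for $|I|<d$, and $c_*$ is the component with $|I|=d$. By \eqref{eq:same-zeros}, $c_*$ has no zeros in $D$. By \eqref{eq:cIJ}, the entries of $K_N/\delta_N$ are, up to sign, the ratios of the components of $c_N$ with $|I|=d-1$ to the component with $|I|=d$. They therefore tend to zero on $D$.
\end{proof}

\section{Proofs for symbols with jumps}\label{sec:jump}

For $\beta\in\C^m$ define, with principal branches,
\[
\varphi_\beta(\zeta):=\prod_{j=1}^m(1-\zeta/t_j)^{\beta_j}(1-t_j/\zeta)^{-\beta_j}.
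\]
The $j$-th factor equals $e^{\ii\beta_j(\theta-\theta_j-\pi)}$ for $\theta_j<\theta<\theta_j+2\pi$. We need the following case of the Fisher--Hartwig formula.

\begin{proposition}[{Ehrhardt \cite{E}; see \cite[Theorem 1.1]{DIK}}]\label{prop:FH}
Let $V\in C^\infty(\bS)$. Let $\beta_j\in\C\setminus\Z$ satisfy $|\Re\beta_j-\Re\beta_k|<1$ for all $j,k$. Then, as $n\to\infty$,
\[
D_n(e^V\varphi_\beta)\sim C_\beta\,e^{nV_0}\,n^{-\sum_j\beta_j^2}\exp\Big(\sum_{k\ge1}kV_kV_{-k}+\sum_j\beta_j(V_+-V_-)(t_j)\Big),
\]
where $C_\beta\ne0$ depends only on $\beta$ and the points $t_j$.
\end{proposition}

Call $z$ \emph{generic} if it is off the curve $\ba^\#$ and the numbers $\Re\beta_j(z)$ are distinct. Almost every $z$ is generic. Indeed, if $\Re\beta_j(z)=\Re\beta_k(z)$ with $j\ne k$, then
\[
\frac{(a_j^--z)(a_k^+-z)}{(a_j^+-z)(a_k^--z)}
\]
is real, and this rational function is nonconstant by Assumption \ref{ass:jump}. For generic $z$ with $w(z)\ne0$, the numbers \eqref{eq:kappa} are distinct.

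Fix a generic $z$ with $w(z)=-d\le0$, and write $\beta_j=\beta_j(z)$ and $\kappa_i=\kappa_i(z)$. The function $(\ba-z)/\varphi_\beta$ is continuous and has no zeros. Its winding number is $w(z)$, because the argument seen from $z$ changes by $-2\pi\Re\beta_j$ along the $j$-th segment of $\ba^\#$. Hence
\begin{equation}\label{eq:factor}
f:=\ba-z=\zeta^{-d}e^V\varphi_\beta,\qquad\Re V_0=\cL(z):=\frac1{2\pi}\int_0^{2\pi}\log|\ba(e^{\ii\theta})-z|\,d\theta,
\end{equation}
where $V$ is continuous and piecewise smooth. Proposition \ref{prop:GF} applies to $e^{V'}\varphi_\beta$ for every continuous $V'$, so \eqref{eq:standing} holds. In general $V$ has corners at the points $t_j$, so Proposition \ref{prop:FH} does not apply to it directly.

\subsection{Two determinant estimates}

\begin{lemma}\label{lem:det}
{\rm (i)} For $z$ as above,
\[
\log|D_n(e^V\varphi_\beta)|=n\cL(z)-\sum_j\Re(\beta_j^2)\log n+O(\sqrt{\log n}).
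\]
{\rm (ii)} For every compact $\cK\subset\C\setminus\Gamma$ there is $C$ such that, for all $z\in\cK$ and large $N$,
\[
\E|\det(T_N(\ba-z)+\delta_NE_N)|^2\le N^Ce^{2N\cL(z)}.
\]
\end{lemma}

\begin{proof}
Let $[g]_n^2:=\sum_k\min\{|k|,n\}|g_k|^2$, and let $\Pi$ be the projection of $L^2(\bS)$ onto the frequencies $0,\ldots,n-1$. The operators $\Pi g(1-\Pi)$ and $(1-\Pi)g\Pi$ both have Hilbert--Schmidt norm $[g]_n$. Since $T_n(gu)-T_n(g)T_n(u)=\Pi g(1-\Pi)u\Pi$, we obtain
\begin{equation}\label{eq:trace}
\big|\tr\big(T_n(g)^{-1}T_n(gu)\big)-nu_0\big|\le\|T_n(g)^{-1}\|\,[g]_n[u]_n .
\end{equation}
The trace here is the derivative of $\log D_n(ge^{tu})$ at $t=0$. If $g$ has bounded variation, then $[g]_n\lesssim{\rm Var}(g)\sqrt{\log n}$.

For (i), take $u=V$ and $g=e^{tV}\varphi_\beta$ with $0\le t\le1$. The inverses are uniformly bounded by Proposition \ref{prop:GF}, and $[V]_n=O(1)$ because $V$ is Lipschitz. Integrate \eqref{eq:trace} over $t$, and apply Proposition \ref{prop:FH} to $D_n(\varphi_\beta)$.

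For (ii), write $f=\ba-z$, and take $u=\log|f|^2$ and $g=|f|^{2t}$. Integrating \eqref{eq:trace} gives $\log D_N(|f|^2)=2N\cL(z)+O(\log N)$, uniformly on $\cK$. Let $\varrho:={\rm dist}(\cK,\Gamma)$. We have $T_N(f)^*T_N(f)\le T_N(|f|^2)$, and the eigenvalues of $T_N(|f|^2)$ are at least $\varrho^2$. By the orthogonality of the minors of $E_N$,
\begin{align*}
\E|\det(T_N(f)+\delta_NE_N)|^2&=\sum_{k=0}^Nk!\,\delta_N^{2k}\tr\wedge^{N-k}\big(T_N(f)^*T_N(f)\big)\\
&\le D_N(|f|^2)\sum_{k=0}^N\Big(\frac{N\delta_N^2}{\varrho^2}\Big)^k .
\end{align*}
The last sum is at most two for large $N$.
\end{proof}

\subsection{The size of the Schur complement}
The main step is to show that the singular values of $K_N$ are of the orders $N^{-\kappa_1},\ldots,N^{-\kappa_d}$.

\begin{proposition}\label{prop:K-jump}
Let $z$ be generic with $w(z)=-d<0$. Then, for $1\le k\le d$,
\[
\|\wedge^kK_N\|\asymp N^{-(\kappa_1+\cdots+\kappa_k)}.
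\]
\end{proposition}

\begin{proof}
We prove the upper bound uniformly on a ball around $V$, in a norm in which $V$ is a limit of smooth functions. Analyticity then transfers the lower bound from smooth functions to $V$.

\vskip5pt
\noindent{\bf Step I (A norm adapted to the jumps):}
Set $\rho:=\prod_j(1-\zeta/t_j)$, $\cD:=\rho\,\partial_\theta$ and $n_*:=2d+1$, and define
\[
\|g\|_*:=\sum_{n=0}^{n_*}\|\cD^ng\|_W .
\]
The operator $\rho^n\partial_\theta^n$ is a combination of $\cD^0,\ldots,\cD^n$ with smooth coefficients. So $|\partial_\theta^ng|\le C\|g\|_*|\rho|^{-n}$ away from the points $t_j$, for $n\le n_*$. Also $\|g_\pm\|_*\le C\|g\|_*$. Indeed, $\cD^n(g_\pm)-(\cD^ng)_\pm$ is a trigonometric polynomial of bounded degree that depends linearly on finitely many Fourier coefficients of $g$.

Since $\rho(t_j)=0$, the operator $\cD$ preserves the class of continuous functions that are smooth on each closed arc between the points $t_j$. These functions satisfy $\|g\|_W\lesssim\|g\|_{L^2}+\|\partial_\theta g\|_{L^2}$. Hence $\|V\|_*<\infty$. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and for small $\eta>0$ set
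\[
R_\eta:=\sum_j\chi\big((\theta-\theta_j)/\eta\big)\,\big(V-V(t_j)\big).
\]
Then $V-R_\eta\in C^\infty(\bS)$. Each $\cD^nR_\eta$ is $O(\eta)$, has derivative $O(1)$, and is supported on a set of length $O(\eta)$. Therefore $\|R_\eta\|_*=O(\sqrt\eta)$.

We also record a bound on Fourier coefficients. If $0<\mu<n_*$, then
\begin{equation}\label{eq:fourier}
|\partial_\theta^ng|\le|\rho|^{\mu-1-n}\ \text{ for }0\le n\le n_*\qquad\Longrightarrow\qquad|g_N|\le CN^{-\mu}.
\end{equation}
To see this, split $g$ with a smooth cutoff at distance $1/N$ from the points $t_j$. The near part has $L^1$ norm $O(N^{-\mu})$. For the far part, $n_*$ integrations by parts give the bound $CN^{-n_*}\int_{1/N}^\infty x^{\mu-1-n_*}dx=O(N^{-\mu})$.

\vskip5pt
\noindent{\bf Step II (Upper bound):}
Choose $r_0>0$ so that $\tilde f:=\zeta^{-d}e^{\tilde V}\varphi_\beta$ satisfies \eqref{eq:standing}, with a common $M$, for all $\tilde V$ in the ball $\|\tilde V-V\|_*\le r_0$. Constants in this step are uniform on this ball.

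For each $j$ the numbers $2\ell+1-2\Re\beta_j$, $\ell\ge0$, form a progression. Let $\ell_j(i)$ be the number of its terms among $\kappa_1,\ldots,\kappa_i$. Then $\sum_j\ell_j(i)=i$ and
\begin{equation}\label{eq:ell}
2\ell_j(i)+1-2\Re\beta_j\ge\kappa_{i+1}.
\end{equation}
For $1\le i\le d$ define
\[
p_i:=\prod_j(1-\zeta/t_j)^{\ell_j(i-1)},\qquad v^i:=p_i\,e^{-\tilde V_+}\prod_j(1-\zeta/t_j)^{-\beta_j}.
\]
Since $\Re\beta_j<1/2$, we have $v^i\in\ell^2$. Since $\deg p_i=i-1<d$, the function
\[
\tilde fv^i=\zeta^{-d}\,p_i\,e^{\tilde V_0+\tilde V_-}\prod_j(1-t_j/\zeta)^{-\beta_j}
\]
has only negative frequencies. So $v^i\in\ker T(\tilde f)$. The matrix $\Theta:=(\underline v^1,\ldots,\underline v^d)$ is the product of $T_d(v^1)$ and the coefficient matrix of $p_1,\ldots,p_d$. Both are triangular with unimodular diagonal entries, so $|\det\Theta|=1$.

By \eqref{eq:ell}, the exponent of $1-\zeta/t_j$ in $v^i$ has real part at least $(\kappa_i-1)/2$. By Step I, for $n\le n_*$,
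\[
|\partial_\theta^nv^i|\le C|\rho|^{(\kappa_i-1)/2-n},\qquad|\partial_\theta^n(\tilde fv^iv^{i'})|\le C|\rho|^{(\kappa_i+\kappa_{i'})/2-1-n}.
\]
Since $0<\kappa_i<2d$, we may apply \eqref{eq:fourier}. It gives
\[
\|v^i_{\ge N}\|\le CN^{-\kappa_i/2},\qquad|(\tilde fv^iv^{i'})_{N-1}|\le CN^{-(\kappa_i+\kappa_{i'})/2}.
\]
Let $\Lambda_N:={\rm diag}(N^{-\kappa_1/2},\ldots,N^{-\kappa_d/2})$, and let $K_N(\tilde f)$ be the Schur complement for $\tilde f$. By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:Khat}
\Theta^tK_N(\tilde f)\,\Theta=\Lambda_N\widehat K_N(\tilde V)\Lambda_N\qquad\text{with}\qquad\|\widehat K_N(\tilde V)\|\le C.
\end{equation}
Taking $\tilde V=V$, we get $\|\wedge^kK_N\|\lesssim\|\wedge^k\Lambda_N\|^2=N^{-(\kappa_1+\cdots+\kappa_k)}$.

\vskip5pt
\noindent{\bf Step III (Lower bound):}
First let $k=d$. By \eqref{eq:Khat} and the Schur determinant formula,
\[
|\det\widehat K_N(\tilde V)|=N^{\kappa_1+\cdots+\kappa_d}\,\frac{|D_N(\tilde f)|}{|D_{N-d}(e^{\tilde V}\varphi_\beta)|}.
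\]
Write $\ell_j=\ell_j(d)$ and $\beta_j'=\beta_j-\ell_j$. Since $\sum\ell_j=d$, the symbol $\tilde f$ is a unimodular constant times $e^{\tilde V}\varphi_{\beta'}$.

We check that $\beta$ and $\beta'$ satisfy the hypotheses of Proposition \ref{prop:FH}. We have $\beta_j\ne0$ because $a_j^-\ne a_j^+$, so neither $\beta_j$ nor $\beta_j'$ is an integer. The condition on the real parts is clear for $\beta$. Next, the number $2\ell_j-1-2\Re\beta_j$ is either negative or one of $\kappa_1,\ldots,\kappa_d$. Together with \eqref{eq:ell} this gives
\[
\kappa_{d+1}\le1-2\Re\beta_j'\le\kappa_d+2\qquad\text{for all }j.
\]
As $z$ is generic, $\kappa_d<\kappa_{d+1}$. Hence $|\Re\beta_j'-\Re\beta_{j'}'|<1$ for all $j,j'$.

The powers of $N$ match, because
\[
\sum_j\Re\big(\beta_j'^2-\beta_j^2\big)=\sum_j\sum_{\ell=0}^{\ell_j-1}(2\ell+1-2\Re\beta_j)=\kappa_1+\cdots+\kappa_d .
\]
So for every \emph{smooth} $\tilde V$ in the ball, Proposition \ref{prop:FH} gives
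\[
\lim_{N\to\infty}|\det\widehat K_N(\tilde V)|=\Big|\frac{C_{\beta'}}{C_\beta}\exp\Big(d\tilde V_0-\sum_j\ell_j(\tilde V_+-\tilde V_-)(t_j)\Big)\Big|\ge c_0,
\]
where $c_0>0$ does not depend on $\tilde V$.

The function $t\mapsto\det\widehat K_N(V-tR_\eta)$ is analytic on $\{|t|\,\|R_\eta\|_*<r_0\}$. By \eqref{eq:Khat} it is bounded there, uniformly in $N$ and $\eta$. For small $\eta$ the Schwarz lemma gives
\[
|\det\widehat K_N(V-R_\eta)-\det\widehat K_N(V)|\le C\|R_\eta\|_*\le c_0/2 .
\]
Since $V-R_\eta$ is smooth, $\liminf_N|\det\widehat K_N(V)|\ge c_0/2$. We have proved the case $k=d$ of the bound
\begin{equation}\label{eq:ratio}
\frac{|D_n(\zeta^{-k}e^V\varphi_\beta)|}{|D_{n-k}(e^V\varphi_\beta)|}\gtrsim n^{-(\kappa_1+\cdots+\kappa_k)}.
\end{equation}
The argument used only the form \eqref{eq:factor} of the symbol and the stated properties of $V$ and $\beta$. Running it with $k$ in place of $d$ proves \eqref{eq:ratio} for every $k\ge1$.

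Finally, let $k\le d$. Deleting the first $d-k$ rows and columns of $H_N$ leaves $T_{N-d+k}(\zeta^{-k}e^V\varphi_\beta)$ with its rows reversed. The Schur complement of $B$ in this matrix is the lower right $k\times k$ block of $K_N$. The modulus of the determinant of that block is therefore the left side of \eqref{eq:ratio} with $n=N-d+k$. This determinant is an entry of $\wedge^kK_N$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
The function $\cL$ is harmonic on $\C\setminus\Gamma$. So
\[
u_N(z):=\frac{\log|\det(T_N(\ba-z)+\delta_NE_N)|-N\cL(z)}{\log N}
\]
is subharmonic there, with $\Delta u_N=2\pi\,\Xi_N/\log N$. Locally $\cL$ is the real part of an analytic function. Hence Lemma \ref{lem:det}(ii) and \eqref{eq:mean-value} give $\sup_\cK(u_N)_+=O_\P(1)$ for compact $\cK\subset\C\setminus\Gamma$.

Let $z$ be generic with $w(z)=-d\le0$. By \eqref{eq:sigma} and Proposition \ref{prop:K-jump},
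\[
\sigma_N\asymp\max_{0\le k\le d}N^{-(\kappa_1+\cdots+\kappa_k)-\gamma(d-k)}=N^{-\sum_{i\le d}\min\{\kappa_i,\gamma\}}.
\]
We have $|\det(T_N(\ba-z)+\delta_NE_N)|=|h_N|\,|D_{N-d}(e^V\varphi_\beta)|$. So Lemmas \ref{lem:noise}(ii) and \ref{lem:det}(i) show that $u_N(z)\to\Psi_\gamma(z)$ in probability.

Replacing $\ba(\zeta)$ by $\ba(1/\zeta)$ changes the signs of $w$ and of every $\beta_j$. It leaves $\Psi_\gamma(z)$ and the law of $u_N(z)$ unchanged. The convergence therefore also holds at generic $z$ with $w(z)>0$, and so at almost every $z$. Lemma \ref{lem:subh} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arc}]
Off the curve $\ba^\#$ we have $\alpha=w+\beta_1$. The numbers $\kappa_1,\ldots,\kappa_{|w|}$ are $2|\Re\alpha|-(2k-1)$ for $k=|w|,\ldots,1$, and their sum is $\Re(\alpha^2)-\Re(\beta_1^2)$. For $k>|w|$ the number $2|\Re\alpha|-(2k-1)$ is negative. Using $\min\{\kappa,\gamma\}=\kappa-(\kappa-\gamma)_+$, we get almost everywhere
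\[
\Psi_\gamma=-\Re(\alpha^2)+\sum_{k\ge1}\big(2|\Re\alpha|-(2k-1)-\gamma\big)_+ .
\]
The function $\alpha$ is analytic on $\C\setminus\Gamma$, with
\[
e^{2\pi\ii\alpha(z)}=\frac{a^--z}{a^+-z},\qquad|\alpha'(z)|=\frac{|a^+-a^-|}{2\pi|z-a^+||z-a^-|}\ne0 .
\]
So the first term of $\Psi_\gamma$ is harmonic. The Laplacian of the $k$-th summand is $2|\alpha'(z)|\,|dz|$ on the curve $2|\Re\alpha|=\gamma+2k-1$. Dividing by $2\pi$ gives the stated density. The description of $\Sigma_\gamma$ follows from the formula for $e^{2\pi\ii\alpha}$.
\end{proof}

\end{document}
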